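\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rem}{\mathcal{R}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hoeg}{\textsc{hoeg+}}

\title{The last iterate of higher-order extragradient methods:\\ third order is the exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $p^{th}$-order extragradient method \hoeg{} of Vyas and Bullins has a best iterate with operator norm $O(K^{-p/2})$. On convex-concave problems the last iterate attains the same rate in continuous time, and also for the classical first-order extragradient method. We ask whether it does so for $p\geq2$. With the original parameters it does not: at every order there are convex-concave problems on which the last iterate loses a power of $K$. For $p=2$ and for all $p\geq4$, no choice of the regularization constant removes this loss. For $p=3$, however, enlarging the regularization by a constant factor gives the last-iterate rate $O(K^{-3/2})$ on all convex-concave problems. This exception depends on the min-max structure, and it fails for general monotone operators.
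\end{abstract}

\section{Introduction}

We consider the unconstrained problem
\begin{equation}
\min_{x}\max_{y} f(x,y)
\end{equation}
for a smooth function $f$, and we measure progress by the norm of the operator $F=(\nabla_xf,-\nabla_yf)$.

When $f$ is convex-concave, the best of the first $K$ iterates of the extragradient method \cite{kor} has operator norm $O(K^{-1/2})$. The last iterate obeys the same bound \cite{golowich,glg,coz}, and in fact the norm never increases. Vyas and Bullins \cite{vb} analyzed a $p^{th}$-order version, \hoeg{}, which is based on the method of \cite{adil}. They proved the rate $O(K^{-p/2})$ under a higher-order form of the \textit{weak}-MVI condition of \cite{ddj}. Their proof bounds only the best iterate, even when $F$ is monotone.

The continuous-time model of \hoeg{} suggests that more is true. Along its trajectories $\|F\|$ is non-increasing for monotone $F$ at every order $p$ \cite{lj}, and for comonotone $F$ when $p=1$ \cite{vb}. This leads to our question: \emph{does the last iterate of \hoeg{} have rate $O(K^{-p/2})$, at least when the regularization is large?} The answer turns out to depend on the order.

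\subsection{Our Contributions}

We give the method two parameters. The first, $\sigma\in(0,1)$, is inversely proportional to the regularization constant. The second, $\gamma\in(0,1]$, scales the extragradient step. The algorithm of \cite{vb} has $\sigma=\gamma=\frac12$.

\begin{itemize}
\item For $p=3$, convex-concave $f$ and small enough $\sigma$, the operator norm never exceeds a constant multiple of any of its earlier values. The last iterate therefore has rate $O(K^{-3/2})$ (Theorem \ref{thm:third}).
\item For $p=2$ and $p\geq4$, and for all $\sigma$ and $\gamma$, there are convex-concave problems on which the last iterate has norm $\Omega(K^{-p/2+\epsilon})$, where $\epsilon>0$ (Theorem \ref{thm:lower}). The derivatives and the subproblem solutions are exact.
\item Both hypotheses of the positive result are needed. The lower bound holds at $p=3$ for convex-concave problems when $\sigma>\frac9{20}$, and for monotone operators at every $\sigma$.
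\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
Problem class & Method & $p=2$ & $p=3$ & $p\geq4$\\
\midrule
Monotone & continuous time \cite{lj} & yes & yes & yes\\
Convex-concave & $\sigma=\frac12$ (Theorem \ref{thm:lower}) & no & no & no\\
Convex-concave & small $\sigma$ (Theorems \ref{thm:third}, \ref{thm:lower}) & no & \textbf{yes} & no\\
Monotone & any $\sigma$ (Theorem \ref{thm:lower}) & no & no & no\\
\bottomrule
\end{tabular}
\caption{Whether the last iterate has worst-case rate $O(K^{-p/2})$ under $p^{th}$-order smoothness.}
\end{table}

The hard instances satisfy the \textit{weak}-MVI condition with $\rho=0$, so the minimum over iterates cannot be removed from the discrete-time bounds of \cite{vb}. As a by-product, we also show that the exponent lost on monotone problems with the original parameters is less than $\frac13$ (Corollary \ref{cor:all}).

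\subsection{Additional Related Works}

Higher-order extragradient methods go back to Monteiro and Svaiter \cite{ms12} and were developed in \cite{bl,adil,perseus}. An extension of \hoeg{} to $\ell_p$ geometries appears in \cite{vb26}. These works bound the gap of an averaged iterate or the residual of the best iterate. Like the hybrid proximal extragradient framework \cite{ss}, they treat the Taylor remainder as a relative error. Our two theorems concern which errors can actually arise as Taylor remainders. For $p=1$, last-iterate rates are also known under negative comonotonicity \cite{gthg}.

Anchored methods have recently attained the optimal oracle complexity $\epsilon^{-2/(3p-1)}$ for monotone problems, up to logarithms in \cite{jy,zwz} and without them in \cite{zcp}. They are faster than \hoeg{} on this class. Our results describe the unanchored iteration, which is the one used under the \textit{weak}-MVI condition, and they are not oracle complexity bounds.

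Three of our tools are classical. Comparing proximal sequences with the flow of a monotone operator is surveyed in \cite{ps}. The bound on the gradient of a non-negative function is due to Glaeser \cite{glaeser}. Representing a monotone operator by an antisymmetric saddle function is an idea of Krauss \cite{krauss}; here we need a representation that also preserves smoothness.

\section{Preliminaries}

Throughout, $p\geq2$, vectors have the Euclidean norm, derivatives have the operator norm, and $F:\R^d\to\R^d$ has a zero $z^*$.

\begin{definition}[Monotonicity]
Let $\Delta(z,z')=\ip{F(z)-F(z'),z-z'}$. The operator $F$ is monotone if $\Delta\geq0$ everywhere.
\end{definition}

The operator of a convex-concave function is monotone.

\begin{assumption}[$p^{th}$-Order Smoothness]\label{as:smooth}
The derivative $\nabla^{p-1}F$ exists and is $L_p$-Lipschitz.
\end{assumption}

\begin{definition}[Taylor model and remainder]
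We write
\[
\tau(w;z)=\sum_{i=0}^{p-1}\frac1{i!}\nabla^iF(z)[w-z]^i,\qquad \Rem(w;z)=F(w)-\tau(w;z).
\]
\end{definition}

Assumption \ref{as:smooth} gives $\|\Rem(w;z)\|\leq\frac{L_p}{p!}\|w-z\|^p$, which is the smoothness condition of \cite{vb}. As in that work, no bound on lower-order derivatives is assumed.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $p,\sigma,\gamma$, and they never depend on the dimension. We write $A\asymp B$ for $cB\leq A\leq CB$.

\section{Convergence Results}

Let $M=L_p/(p!\,\sigma)$. From $z_k$, \hoeg{} computes $z_{k+\frac12}=z_k+h_k$ and $z_{k+1}$ by
\begin{equation}\label{eq:alg}
\tau(z_k+h_k;z_k)+M\|h_k\|^{p-1}h_k=0,\qquad
z_{k+1}=z_k-\frac{\gamma}{M\|h_k\|^{p-1}}F(z_{k+\frac12}).
\end{equation}
The first equation is coercive, so it has a solution by Brouwer's theorem, and any solution may be used. If $h_k=0$, then $F(z_k)=0$ and the method stops. We disregard this case.

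After dividing $F$ by $M$, we may take $M=1$ in all proofs. We abbreviate
\[
w_k=z_{k+\frac12},\quad u_k=F(w_k),\quad r_k=\|h_k\|,\quad \eta_k=r_k^{1-p},\quad e_k=\eta_k\Rem(w_k;z_k).
\]
Then
\begin{equation}\label{eq:basic}
\eta_ku_k=e_k-h_k,\qquad \sigma_k:=\|e_k\|/r_k\leq\sigma,\qquad \|u_k\|\asymp r_k^p .
\end{equation}

\subsection{Comparison with Continuous Time}

In this subsection $F$ is monotone and satisfies Assumption \ref{as:smooth}. Put $\hat h_k=-h_k/r_k$ and $x_k=u_k/r_k^p$, so that $\|x_k-\hat h_k\|=\sigma_k$. Define
\begin{align*}
b_k&=\gamma r_k^2\big(2\ip{x_k,\hat h_k}-\gamma\|x_k\|^2\big)=\gamma r_k^2\big(1-\sigma_k^2+(1-\gamma)\|x_k\|^2\big),\\
\omega_k&=\frac{b_k}{\|u_k\|},\qquad
\kappa_k=\frac{2r_k^2\|x_k\|}{b_k}\int_0^\gamma\|\hat h_k-tx_k\|\,dt .
\end{align*}
Thus $b_k\asymp r_k^2$ and $\omega_k\asymp r_k^{2-p}$. The number $\kappa_k$ depends only on $x_k,\hat h_k,\gamma$, and it equals $1$ when $\sigma_k=0$. For $\sigma\leq\frac12$ we have $\kappa_k\leq1+C\sigma_k$ with an absolute constant. Let $\kappa=\kappa(\sigma,\gamma)$ be the largest possible value of $\kappa_k$.

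Given a final index $n$, for $m\leq n$ we set
\[
N_m=n-m+1,\quad B_m=\sum_{k=m}^nb_k,\quad W_m=\sum_{k=m}^n\omega_k,\quad \bar\kappa_m=\frac1{W_m}\sum_{k=m}^n\kappa_k\omega_k .
\]
Finally, let $I_k=[s_k,s_{k+1})$ be consecutive intervals of length $\lambda_k=\gamma\eta_k$. Let $z(s)$ be the continuous curve with $z(s_k)=z_k$ and $\dot z=-u_k$ on $I_k$.

\begin{lemma}\label{lem:flow}
We have $\|z_{k+1}-z^*\|^2\leq\|z_k-z^*\|^2-b_k$ and $B_m\leq r_m^2+\bar\kappa_m\|u_m\|W_m$.
\end{lemma}

\begin{proof}
Let $\dot y=-F(y)$ for $s\geq s_m$, and put $U=\|F(y(s_m))\|$. Since $\frac d{ds}\|F(y)\|^2=-2\ip{F,\nabla F\,F}\leq0$, the solution is global and $\|F(y)\|\leq U$. On $I_k$, the inequality $\Delta(w_k,y)\geq0$ gives
\[
\frac d{ds}\|z-y\|^2=-2\ip{u_k-F(y),z-y}\leq-2\ip{u_k,z-w_k}+2U\|z-w_k\| .
\]
At time $s_k+\eta_kt$ we have $z-w_k=r_k(\hat h_k-tx_k)$. The right side therefore integrates over $I_k$ to $-b_k+U\kappa_k\omega_k$. The choice $y\equiv z^*$ gives the first claim. For the second, take $y(s_m)=w_m$ and sum over $k$.
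\end{proof}

\begin{lemma}\label{lem:sum}
We have $B_m\leq C\|u_m\|W_m$. Suppose further that $\bar\kappa_m\leq\kappa'+C_0N_m^{-c_0}$ for all $m\in[m_0,n]$, where $\kappa'\geq1$ and $0<c_0\leq1$. Then
\[
W_{m_0}/\omega_n\leq C\,(B_{m_0}/b_n)^{\kappa'},
\]
where this $C$ may also depend on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:flow}, since $r_m^2\leq C\|u_m\|\omega_m$. With $n=m+1$ it gives $r_{m+1}^2\leq C(r_m^2+r_m^pr_{m+1}^{2-p})$. Hence $r_{m+1}\leq Cr_m$ and $\omega_m\leq C\omega_{m+1}$. So $t_m:=\omega_m/W_m\leq1-c$ whenever $m<n$.

By H\"older's inequality,
\begin{equation}\label{eq:holder}
N_m\leq CB_m^{1-2/p}W_m^{2/p}.
\end{equation}
The first claim bounds the right side by $C\|u_m\|^{1-2/p}W_m\leq C/t_m$. Thus $t_m\leq C/N_m$, and Lemma \ref{lem:flow} becomes $B_m\leq(\kappa'+CN_m^{-c_0})\|u_m\|W_m$. For $m<n$ it follows that
\[
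\kappa'\log\frac{B_m}{B_{m+1}}\geq\kappa'\frac{b_m}{B_m}\geq t_m-CN_m^{-1-c_0},
\qquad
\log\frac{W_m}{W_{m+1}}=-\log(1-t_m)\leq t_m+CN_m^{-2}.
\]
Both error terms are summable, so summing over $m$ proves the lemma.
\end{proof}

These lemmas use smoothness only through \eqref{eq:basic}. They already limit how much the last iterate can lose.

\begin{corollary}\label{cor:all}
For monotone $F$,
\[
\|F(z_{K+\frac12})\|\leq CM\|z_0-z^*\|^p(K+1)^{-\alpha},\qquad \alpha=\frac{p^2}{2(p+2\kappa-2)} .
\]
For $\sigma=\gamma=\frac12$ we have $\alpha\geq\frac{3p^2}{6p+4}>\frac p2-\frac13$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:sum} with $m_0=0$, $n=K$ and $\kappa'=\kappa$. Since $b_K^{1-2/p}\omega_K^{2/p}\asymp1$, inequality \eqref{eq:holder} gives $K+1\leq C(B_0/b_K)^{(p+2\kappa-2)/p}$. Now use $B_0\leq\|z_0-z^*\|^2$ and $\|u_K\|\asymp b_K^{p/2}$. The last claim follows from Lemma \ref{lem:kappa}.
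\end{proof}

\subsection{The Third-Order Method}

Now let $p=3$, and let $F$ be the operator of a convex-concave function $f$. We will show that the errors $\sigma_k$ are small on average, so that Lemma \ref{lem:sum} applies with $\kappa'=1$. The first step bounds the Taylor remainder in terms of $\Delta$.

\begin{lemma}\label{lem:flat}
If $\nabla^2F$ is $1$-Lipschitz and $\|w-z\|\leq4$, then $\|\Rem(w;z)\|\leq C\Delta(w,z)^{1/12}$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
We may assume $\Delta=\Delta(w,z)\leq1$. Split $w-z=d_1+d_2$ into its $x$ and $y$ parts. Let $\phi(s,t)=f(z+sd_1+td_2)$ on $[0,1]^2$. Then
\begin{align*}
\Delta={}&[\phi(1,0)-\phi(0,0)-\phi_s(0,0)]+[\phi(0,1)-\phi(1,1)+\phi_s(1,1)]\\
&+[\phi(0,0)+\phi_t(0,0)-\phi(0,1)]+[\phi(1,1)-\phi_t(1,1)-\phi(1,0)].
\end{align*}
Each bracket is non-negative, and it is the largest gap between the chord and a tangent of $\phi$ on one edge of the square. So $\phi$ is within $\Delta$ of its chord on each edge.

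Let $\phi_0$ be the function, affine in each variable, that agrees with $\phi$ at the four corners. Convexity in $s$ gives $\phi-\phi_0\leq\Delta$ on the square, and concavity in $t$ gives $\phi-\phi_0\geq-\Delta$. Lemma \ref{lem:interp} with $m=4$ now yields $|\phi_{ss}|,|\phi_{tt}|\leq C\Delta^{1/2}$.

The functions $\nabla^2f[d_1,d_1]$ and $-\nabla^2f[d_2,d_2]$ are non-negative on all of $\R^d$ and have $C$-Lipschitz gradients. Any such function $g$ satisfies $\|\nabla g\|^2\leq2Cg$, as one gradient step shows. Hence the map $(s,t)\mapsto F(z+sd_1+td_2)$ has $\partial_s^2$ and $\partial_t^2$ of norm at most $C\Delta^{1/4}$. It is therefore within $C\Delta^{1/4}$ of a map that is affine in each variable.

Setting $s=t$, we find that $F(z+t(w-z))$ is within $C\Delta^{1/4}$ of a quadratic polynomial in $t$. By Lemma \ref{lem:interp} with $m=3$, the difference and its first two derivatives are at most $C\Delta^{1/12}$. The polynomial itself has zero remainder, and the claim follows.
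\end{proof}

This proof needs $p\geq3$ so that the Taylor model captures the quadratic polynomial. It needs $p\leq3$ so that the fourth derivative of $f$ is bounded.

\begin{lemma}\label{lem:errors}
There is $\sigma_1=\sigma_1(\gamma)>0$ such that the following holds for $\sigma\leq\sigma_1$. If $1/R\leq r_k\leq1$ for $N$ consecutive indices $k$, then the sum $\mathcal E=\sum_k\|e_k\|^2$ over these indices satisfies
\[
\mathcal E\leq CR^5N^{17/18}.
\]
\end{lemma}

\begin{proof}
We take $\sigma\leq\frac16$, so that $L_3\leq1$. Constants in this proof do not depend on $\sigma$. Put $T=N^{1/3}$. We may assume $T\geq100R^3$, since otherwise the bound $\mathcal E\leq N$ suffices. We have $\gamma\leq\lambda_k\leq R^2$. After a shift of time, the intervals $I_k$ under consideration partition $[0,S)$, where $S\leq R^2N$.

\emph{Step 1: comparing the trajectory with its time shifts.} Write $u=-\dot z$. For $0\leq t\leq\min\{T,S\}$,
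\[
\int_t^S\ip{u(s)-u(s-t),z(s)-z(s-t)}\,ds\leq\tfrac12\|z(t)-z(0)\|^2\leq CT^2 .
\]
So the integral of $\ip{u(s)-u(s'),z(s)-z(s')}$ over the strip $0\leq s-s'\leq T$ in $[0,S)^2$ is at most $CT^3=CN$.

Let $\mathcal P$ be the set of pairs $j<k$ for which $I_j\times I_k$ lies in the strip. Put $\Delta_{jk}=\Delta(w_j,w_k)$. The integrand vanishes on the diagonal cells. On $I_j\times I_k$ it is at least $\Delta_{jk}-C\geq-C$. Cells that lie only partly in the strip meet it where $s-s'\geq T-2R^2$, and this region has area at most $2R^4N$. The mean of $z-w_k$ on $I_k$ is $d_k=r_k(\hat h_k-\frac\gamma2x_k)$. Therefore
\begin{equation}\label{eq:strip}
\sum_{\mathcal P}\lambda_j\lambda_k\big(\Delta_{jk}+\ip{u_k-u_j,d_k-d_j}\big)\leq CR^4N .
\end{equation}

Let $g_k=u_k/\|u_k\|^{2/3}$ and $E_{jk}=\ip{u_k-u_j,g_k-g_j}$. Then $\|d_k-(1-\frac\gamma2)g_k\|\leq C\|e_k\|$. The map $u\mapsto u/\|u\|^{2/3}$ has Jacobian at least $\frac13\|u\|^{-2/3}I$. With the convex increasing function $\psi(x)=x^2/(1+x)$, this gives
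\begin{equation}\label{eq:psi}
E_{jk}\geq c\,r_k^4\,\psi\big(\|u_k-u_j\|/r_k^3\big).
\end{equation}
The same bound holds with $j$ and $k$ exchanged.

For any fixed $c'>0$ and small enough $\sigma$, we have $x\sigma_k\leq c'\psi(x)+C\sigma_k^2$ for all $x\geq0$. This is Young's inequality when $x\leq1$, and it follows from $\psi(x)\geq x/2$ when $x\geq1$. Applying it to the error terms $C\|u_k-u_j\|\|e_k\|$ and $C\|u_k-u_j\|\|e_j\|$ gives
\[
\ip{u_k-u_j,d_k-d_j}\geq\tfrac14E_{jk}-C\big(r_k^2\|e_k\|^2+r_j^2\|e_j\|^2\big).
\]
We insert this in \eqref{eq:strip}. Note that $\lambda_kr_k^2=\gamma$, and that the intervals paired with a given index have total length at most $2T$. We obtain
\begin{equation}\label{eq:energy}
\sum_kA_k\leq C\mathcal E+CR^4N/T,\qquad\text{where } A_k:=\frac1T\sum_{j:(j,k)\in\mathcal P}\lambda_j\lambda_k(\Delta_{jk}+E_{jk}).
\end{equation}

\emph{Step 2: bounding $e_k$ by $A_k$.} Fix $k$ with $s_k\geq T$; this excludes at most $CT$ indices. Consider the indices $j$ with $(j,k)\in\mathcal P$ and $s_k-s_j\geq T/2$. Their intervals have total length at least $T/4$, so one of them satisfies $\Delta_{jk}\leq CA_k$. For this $j$, set
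\[
t=s_k-s_j,\qquad \bar u=\frac{z_j-z_k}t=\frac1t\sum_{i=j}^{k-1}\lambda_iu_i,\qquad x=\frac{\|\bar u-u_k\|}{r_k^3}.
\]
Jensen's inequality and \eqref{eq:psi} give $r_k^2\psi(x)\leq CA_k$. We claim that
\begin{equation}\label{eq:point}
\|e_k\|^2\leq C\sigma^2A_k+CR^{13/3}(A_k/T)^{1/6}+CR^4/T^2 .
\end{equation}
If $x\geq1$, this follows from $\|e_k\|^2\leq\sigma^2r_k^2\leq2\sigma^2r_k^2\psi(x)$.

Suppose $x<1$, and let $\tilde z=w_k+\frac{\eta_k}t(w_j-w_k)$. This point lies on the segment $[w_k,w_j]$. Monotonicity along that segment gives $\Delta(\tilde z,w_k)\leq\frac{\eta_k}t\Delta_{jk}\leq CR^2A_k/T$. By \eqref{eq:basic},
\[
\tilde z-z_k=e_k+\eta_k(\bar u-u_k)+\tfrac{\eta_k}t(h_j-h_k),
\]
so $\|\tilde z-z_k\|\leq\|e_k\|+r_kx+4R^2/T\leq3r_k$.

The quadratic polynomial $\tau(\cdot\,;z_k)-\tau(\cdot\,;\tilde z)$ has $i$th derivative of norm at most $L_3\|\tilde z-z_k\|^{3-i}$ at $z_k$. Its value at $w_k$ therefore has norm at most $C\sigma r_k^2\|\tilde z-z_k\|$. Applying Lemma \ref{lem:flat} to $\Rem(w_k;\tilde z)$, we get
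\[
r_k^2\|e_k\|\leq C(R^2A_k/T)^{1/12}+C\sigma r_k^2\big(\|e_k\|+r_kx+4R^2/T\big).
\]
For small $\sigma$ the term with $\|e_k\|$ on the right can be absorbed. Squaring and using $x^2\leq2\psi(x)$ proves \eqref{eq:point}.

\emph{Step 3: summation.} Since $\mathcal E\leq N$, inequality \eqref{eq:energy} and concavity give $\sum_kA_k^{1/6}\leq CR^{2/3}N$. Summing \eqref{eq:point} and using \eqref{eq:energy} again, we find
\[
\mathcal E\leq C\sigma^2\mathcal E+CR^5NT^{-1/6}+CT .
\]
This proves the lemma once $C\sigma^2\leq\frac12$.
\end{proof}

\begin{theorem}\label{thm:third}
For every $\gamma\in(0,1]$ there are $\sigma_0>0$ and $C$ with the following property. Let $f$ be convex-concave, let its operator satisfy Assumption \ref{as:smooth} with $p=3$, and run \eqref{eq:alg} with $\sigma\leq\sigma_0$. Then
\begin{itemize}
\item[(i)] $\|F(z_{K+\frac12})\|\leq C\|F(z_{k+\frac12})\|$ for all $k\leq K$;
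\item[(ii)] $\|F(z_{K+\frac12})\|\leq CM\|z_0-z^*\|^3(K+1)^{-3/2}$ for all $K\geq0$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose $\sigma_0\leq\sigma_1$ so that $\kappa(\sigma_0,\gamma)\leq1+\frac1{120}$. By enlarging $L_3$ with $M$ fixed, we may assume $\sigma=\sigma_0$. Fix $m_0\leq K$, and let $n$ maximize $r_k$ over $[m_0,K]$. The rescaling $F\mapsto t^{-3}F(t\,\cdot)$ preserves the hypotheses and the algorithm, so we may assume $r_n=1$.

For $m\in[m_0,n]$ we have $B_m\leq CN_m$. The two parts of Lemma \ref{lem:sum}, with $\kappa'=\kappa$, give
\[
\|u_m\|\geq cB_m/W_m\geq cB_m^{1-\kappa}\geq cN_m^{-1/120}.
\]
So Lemma \ref{lem:errors} applies on $[m,n]$ with $R=CN_m^{1/360}$. Using $\omega_k\asymp1/r_k$ and the Cauchy--Schwarz inequality,
\[
\bar\kappa_m-1\leq\frac{CR^2}{N_m}\sum_{k=m}^n\|e_k\|\leq CR^5N_m^{-1/36}\leq CN_m^{-1/72}.
\]
We may now apply Lemma \ref{lem:sum} with $\kappa'=1$. It gives
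\[
\|u_n\|=b_n/\omega_n\leq CB_{m_0}/W_{m_0}\leq C\|u_{m_0}\|.
\]
As $r_K\leq r_n$, this proves (i). Then (i) and Lemma \ref{lem:flow} give $(K+1)r_K^2\leq C\sum_{k\leq K}b_k\leq C\|z_0-z^*\|^2$, which proves (ii).
\end{proof}

\section{Hard Instances}

\begin{theorem}\label{thm:lower}
Let $p\geq2$, $\sigma\in(0,1)$ and $\gamma\in(0,1]$. There is $\epsilon>0$ such that, for infinitely many $K$, there are a starting point $z_0$ and a strictly monotone operator $F$ satisfying Assumption \ref{as:smooth} for which every run of \eqref{eq:alg} has
\[
\|F(z_{K+\frac12})\|\geq M\|z_0-z^*\|^p\,K^{-p/2+\epsilon}>0 .
\]
If $p\neq3$ or $\sigma>\frac9{20}$, then $F$ can be taken to be the operator of a convex-concave function.
\end{theorem}

The instance consists of slowly rotating coordinates $\xi_0,\dots,\xi_J$ and two \emph{stiff} variables $a,v$, on which $F$ is very strongly monotone. The stiff variables nearly vanish at each half-step, but Taylor remainders displace them at each full step. The motion of $\xi$ displaces $a$, then $a$ displaces $v$, and $v$ drives one coordinate $\xi_j$ at its own frequency. The decay of $|\xi_0|$ selects $j=1,\dots,J$ in turn, over periods of geometrically decreasing length. Each period raises a lower bound on $\|F\|$ by a constant factor, and $J\asymp\log K$.

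\subsection{The Operators}

We take $M=1$ and a small constant $\delta\leq\frac1{100}$. For an integer $J\to\infty$, put
\[
H=3^J,\qquad D=H^A,\qquad \mu=D^{-10}.
\]
We write $\Ot(X)$ for a quantity of norm at most $CH^{C_p}X$, where $C_p$ depends only on $p$. The constant $A=A(p)$ is chosen so large that each quantity $\Ot(1/D)$ below is $o(1)$. A further parameter $\Lambda$ is chosen last and is as large as needed.

Regard $V=\mathbb C^{J+1}$ as a real Euclidean space. The variables are $z=(\xi,a,v)$, with $\xi\in V$ and $v=(v_1,\dots,v_J)\in\mathbb C^J$. We set $v_0=0$ and $s=(a,v)$. Let $m_0=1$ and $m_j=p3^j$ for $j\geq1$. The frequencies are $\theta_j=m_j/D$, and $\Theta=\operatorname{diag}(\theta_j)$.

Fix a smooth $\chi:\R\to[0,1]$ that is supported in $[\frac12,3]$ and equals $1$ on $[1,2]$. Writing $\xi_0=De^{\vartheta+i\varphi}$, define
\[
\Phi_j(\xi_0)=\chi(9^j\vartheta)\,e^{i3^j\varphi},\qquad 1\leq j\leq J,
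\]
with $\Phi(0)=0$. These functions have disjoint supports, so $\|\Phi\|\leq1$. Also $\|\nabla^l\Phi\|\leq C(H^2/D)^l$ for $l\leq p+1$.

On $\Omega=\{\|z\|\leq10D,\ \|s\|\leq H/2\}$, our operators satisfy
\begin{equation}\label{eq:model}
F_{\xi_j}=(\mu+i\theta_j)\xi_j+i\delta(-v_j)^p+(\zeta+\zeta')\|a\|^2\xi_j,\qquad
F_v=\Lambda v-\delta(-\|a\|)^p\,\Phi(\xi_0),
\end{equation}
where $\zeta'=\Ot(D^{-2})$ is a real constant. There are two choices for the remaining data.

\begin{example}[Any $p$]\label{ex:one}
The variable $a$ lies in the real tensor power $V^{\otimes p}$, and
\[
F_a=\Lambda a+\delta\,\xi^{\otimes p},\qquad \zeta=0 .
\]
Initially $a=0$.
\end{example}

\begin{example}[$p=3$]\label{ex:two}
The variable $a$ is real, and
\[
F_a=\Lambda a+\tfrac{31}{30}a\|\xi\|^2-\tfrac15a^3,\qquad \zeta=\tfrac7{30}.
\]
Initially $a=\frac15$.
\end{example}

In both examples $\xi_0=2D$ initially, all other coordinates start at zero, and $z^*=0$.

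\subsection{The Trajectory}

In this subsection constants may also depend on $\delta$.

\begin{lemma}\label{lem:traj}
Let $F$ be monotone with $\|\Rem(w;z)\|\leq\frac12\|w-z\|^p$. Suppose that $F$ agrees on $\Omega$ with one of the two examples, and that $F(z)-\Lambda(0,a,v)$ does not depend on $\Lambda$. There is $\epsilon_0=\epsilon_0(p,\gamma,\delta)>0$ such that, for large $J$ and $\Lambda$, every run has an index $K$ with
\[
cD^2\leq K\leq D^3,\qquad \|F(w_K)\|\geq cH^{\epsilon_0p}.
\]
\end{lemma}

\begin{proof}
Define $\beta_j=\theta_j\xi_je^{-im_j\varphi}$ and $\varrho=\|\beta\|^{1/p}$, so that $\beta_0=e^\vartheta$. An additional subscript $k$ denotes the value at $z_k$. Let $\epsilon_0\leq\frac12$, and let $K$ be the first index with $\vartheta_K<0$ or $\varrho_K>H^{\epsilon_0}$. Within one step we omit $k$, and we mark values at $z_{k+1}$ by a plus sign.

\emph{Step 1: the half-step.} Lemma \ref{lem:flow} gives $\|z_k\|\leq\|z_0\|\leq2.1D$. The angle between $u$ and $-h$ is at most $30^\circ$, and $\ip{u,-h}\leq\ip{u,z}$ by monotonicity. Hence
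\begin{equation}\label{eq:apriori}
r\leq2\|z\| .
\end{equation}
Thus $\|w\|\leq7D$, and $\|F(w)\|$ is bounded independently of $\Lambda$. For large $\Lambda$, the stiff part of $w$ has norm at most $D^{-10}$. Writing $w_\xi$ for the $\xi$ part of $w$, we obtain
\begin{equation}\label{eq:half}
F_\xi(w)=i\Theta w_\xi+O(D^{-9}),\qquad s^+=(1-\gamma)s-\gamma\eta\Rem_s+O(D^{-10}).
\end{equation}

\emph{Step 2: invariants.} We show by induction that for $k\leq K$,
\begin{equation}\label{eq:inv}
\tfrac12\leq\varrho\leq H,\qquad \|v\|\leq\delta\varrho,\qquad \|a\|\leq0.22\varrho,\qquad\text{and } a\geq0.1\varrho\text{ in Example \ref{ex:two}}.
\end{equation}
These bounds hold initially. When they hold, the segment $[z,w]$ lies in $\Omega$. The remainder of a homogeneous polynomial of degree $p$ is its value at $h$, so
\begin{equation}\label{eq:remxi}
\Rem_{\xi_j}=i\delta(-h_{v_j})^p+\zeta\|h_a\|^2h_{\xi_j}+\Ot(1/D).
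\end{equation}
By \eqref{eq:half}, the vector $F_\xi(w)=-r^{p-1}h_\xi+\Rem_\xi$ has norm $\varrho^p+o(1+r)$. By \eqref{eq:remxi} its norm is at most $(1+\delta)r^p+o(1)$, since the $\zeta$ term only shortens $-r^{p-1}h_\xi$. This gives $r\geq0.9\varrho$. The stiff part of $h$ then has norm at most $0.3r$, so $\|h_\xi\|\geq0.95r$ and $\|\Rem_\xi\|\leq0.05r^p$. Hence $0.9r^p\leq\varrho^p+o(1+r)$, and we conclude that
\begin{equation}\label{eq:r}
0.9\varrho\leq r\leq1.1\varrho,\qquad \varrho^+=\varrho+o(1).
\end{equation}
The last statement holds because $\|z^+-z\|\leq2r$ and $\|\Theta\|=\Ot(1/D)$.

To compute $\Rem_v$, replace $w$ by $(w_\xi,0,0)$, at a cost of $\Ot(D^{-10})$. Along the segment from $z$ to this point, $\|a\|^p\Phi$ equals $(1-t)^p\|a\|^p\Phi(\xi_0+th_{\xi_0})$. The $t$-derivatives of the last factor are $\Ot(1/D)$, and the remainder of $(1-t)^p$ at $t=1$ is $(-1)^p$. So \eqref{eq:half} gives
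\begin{equation}\label{eq:v}
v^+=(1-\gamma)v+\gamma\delta\eta\|a\|^p\Phi(\xi_0)+\Ot(1/D).
\end{equation}
Since $\eta\|a\|^p\leq0.22\varrho$, the bound on $v$ persists.

In Example \ref{ex:one}, we have $a^+=(1-\gamma)a-\gamma\delta\eta h_\xi^{\otimes p}+o(1)$, and the bound on $a$ persists as well. In Example \ref{ex:two}, the identity $\|h_\xi\|^2=r^2-a^2-\|v\|^2+\Ot(D^{-10})$ gives
\[
a^+=a\Big[1+\frac\gamma{30}\Big(1-\frac{37a^2+31\|v\|^2}{r^2}\Big)\Big]+o(1).
\]
By \eqref{eq:inv} and \eqref{eq:r}, the bracket lies in $[0.95,1.04]$. It is at least $1+c$ when $a\leq0.12\varrho$, and at most $1-c$ when $a\geq0.2\varrho$. So $a/\varrho$ stays in $[0.1,0.22]$. Finally, $1\leq\varrho_k\leq H^{\epsilon_0}$ for $k<K$, so the bound on $\varrho$ persists. This completes the induction.

In both examples we have also obtained
\begin{equation}\label{eq:a}
\|a_k\|+\|a_{k+1}\|\geq c\varrho_k .
\end{equation}

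\emph{Step 3: the rotating coordinates.} Put $t_j=\eta\theta_j=\Ot(1/D)$ and $\ell=(1-\zeta\eta\|h_a\|^2)^{-1}\in[1,2]$. From \eqref{eq:basic}, \eqref{eq:half} and \eqref{eq:remxi},
\[
(1+i\ell t_j)\,w_{\xi_j}=\xi_j+i\ell\eta\delta v_j^p+\Ot(1/D),\qquad \xi_j^+=\xi_j-i\gamma t_jw_{\xi_j}+O(D^{-9}).
\]
Let $\gamma'=\gamma(\ell-\frac\gamma2)\in[\frac\gamma2,2]$, which does not depend on $j$. Expanding in $t_j$ gives
\begin{equation}\label{eq:xi}
\xi_j^+=e^{-i\gamma t_j-\gamma't_j^2}\,\xi_j+\gamma\delta\ell\,\eta t_jv_j^p+\Ot(D^{-2}).
\end{equation}
For $j=0$ this says
\begin{equation}\label{eq:clock}
\vartheta^+=\vartheta-\gamma't_0^2+\Ot(D^{-3}),\qquad \varphi^+=\varphi-\gamma t_0+\Ot(D^{-3}).
\end{equation}
Each step thus lowers $\vartheta$ by an amount between $cH^{2-2p}D^{-2}$ and $CD^{-2}$. In particular $K=\Ot(D^2)\leq D^3$.

Define non-negative numbers by $\nu_{j,0}=0$ and
\[
\nu_{j,k+1}=(1-\gamma)\nu_{j,k}+\gamma\delta\eta_k\|a_k\|^p\chi(9^j\vartheta_k).
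\]
By \eqref{eq:v} and \eqref{eq:clock}, the sequence $v_je^{-i3^j\varphi}$ obeys the same recursion up to $\Ot(1/D)$. The recursion is a contraction, so $v_je^{-i3^j\varphi}=\nu_j+\Ot(1/D)$. Since $t_j=m_jt_0$, the rotation in \eqref{eq:xi} cancels against that of $e^{-im_j\varphi}$. For $j\geq1$ we get
\[
\beta_j^+=e^{-m_j^2(\vartheta-\vartheta^+)}\beta_j+\gamma\delta\ell\,t_j^2\nu_j^p+\Ot(D^{-3}).
\]
Iterating at most $\Ot(D^2)$ times gives, for $k\leq K$,
\begin{equation}\label{eq:beta}
\beta_{j,k}=\gamma\delta\sum_{l<k}e^{-m_j^2(\vartheta_{l+1}-\vartheta_k)}\ell_l\,t_{j,l}^2\,\nu_{j,l}^p+\Ot(1/D).
\end{equation}
Every term of this sum is non-negative.

\emph{Step 4: growth.} Suppose that $\vartheta_K<0$. The sets $S_j=\{l<K:9^j\vartheta_l\in[1,2]\}$ are then intervals of indices that occur in the order $j=1,\dots,J$, all before $K-1$. By \eqref{eq:clock},
\[
\sum_{l\in S_j}t_{j,l}^2\geq\tfrac12m_j^29^{-j}-o(1)\geq1 .
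\]
If $l,l+1,l+2\in S_j$, then \eqref{eq:r} and \eqref{eq:a} give $\nu_{j,l+1}+\nu_{j,l+2}\geq c\varrho_l$. Consecutive values of $t_j$ are comparable, so
\[
t_{j,l+1}^2\nu_{j,l+1}^p+t_{j,l+2}^2\nu_{j,l+2}^p\geq c\,t_{j,l}^2\varrho_l^p .
\]
For $l\in S_j$ and $l<k<K$, the exponential in \eqref{eq:beta} is at least $e^{-2p^2}$. Consequently
\[
|\beta_{j,k}|\geq c_1\min_{l\in S_j}\varrho_l^p\qquad\text{whenever }\max S_j<k<K,
\]
where $c_1>0$ depends only on $p,\gamma,\delta$.

We have $\beta_{0,k}\geq1$ for $k<K$. Induction on $j$ now gives $\sum_{i\leq j}|\beta_{i,k}|^2\geq(1+c_1^2)^j$ whenever $\max S_j<k<K$. Hence $\varrho_{K-1}^{2p}\geq(1+c_1^2)^J$. If we choose $\epsilon_0$ with $9^{\epsilon_0p}<1+c_1^2$, this contradicts $\varrho_{K-1}\leq H^{\epsilon_0}$.

So $\varrho_K>H^{\epsilon_0}$, and \eqref{eq:r} gives $\|F(w_K)\|\geq cH^{\epsilon_0p}$. If $\vartheta_l>\frac13$ for all $l<K$, then all $\nu_j$ vanish, and \eqref{eq:beta} gives $\varrho_K^p\leq2+o(1)$, which is false. Thus $\vartheta$ has fallen from $\log2$ to $\frac13$, and this takes at least $cD^2$ steps.
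\end{proof}

\subsection{Convex-Concave Objectives}

We now extend the examples to the whole space. Here constants do not depend on $\delta$. We will use the following consequence of the Schur complement criterion.

\begin{itemize}
\item[(S)] Consider a bounded family of symmetric matrices whose $\xi\xi$ blocks are at least $\frac\mu2I$. For large $\Lambda$, adding $\Lambda I$ to the stiff block makes all of them positive definite.
\end{itemize}

Fix a smooth $\pi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Let $\Psi_t(z)=(\|z\|-t)_+^{p+1}$. This function is convex, its $p$th derivative is $C$-Lipschitz, and $\nabla^2\Psi_t(z)\succeq c\|z\|^{p-1}I$ for $\|z\|\geq2t$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The minimizing player controls $z$, and the maximizing player controls a second copy $z'$. Write $Z=(z,z')$ and $\bar z=(z+z')/2$. We use the objective $2^{(p-1)/2}f$, where
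\[
f(z,z')=\ip{\xi,i\Theta\xi'}+\frac\mu2\big(\|\xi\|^2-\|\xi'\|^2\big)+\frac\Lambda2\big(\|s\|^2-\|s'\|^2\big)+g(z,z').
\]
The function $g$ will be antisymmetric, meaning that $g(z',z)=-g(z,z')$, and so $f$ is too. We build it using the localization $[P]_{D,\varepsilon}$ of Lemma \ref{lem:local}.

Put $Y=\|\bar a\|^2+\|v-v'\|^2$ and
\[
P_0=\sum_j\ip{\xi_j-\xi_j',\,i(-\bar v_j)^p}-(-1)^p\,\pi\Big(\frac{\|(s,s')\|}H-1\Big)Y^{p/2}\ip{v-v',\Phi(\bar\xi_0)}.
\]
The first term is a homogeneous polynomial of degree $p+1$. The map $Y^{p/2}(v-v')$ is homogeneous of the same degree in $(\bar a,v-v')$, and it is smooth away from the origin. Since $\|\nabla^l\Phi\|\leq CH^{-l}$, the second term has $l$th derivative at most $CH^{p+1-l}$. So $P_0$ meets the hypothesis of Lemma \ref{lem:local}. Moreover,
\[
\|\nabla_\xi^2P_0\|\leq\min\{\zeta_1Y,\ C\|v-v'\|\},\qquad \zeta_1=CH^{p+3}D^{-2}.
\]
With $P_1=\zeta_1Y(\|\xi\|^2-\|\xi'\|^2)$, we therefore have $\nabla^2_\xi(P_0+P_1)\succeq0$. For $p\in\{2,3\}$, the function $P_1$ meets the hypothesis of Lemma \ref{lem:local} with $\varepsilon=1$, because $\zeta_1D\leq1$.

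\emph{The case $p=2$.} Take
\[
g=\delta\big[P_0+P_1+\tfrac12\ip{a-a',\xi\otimes\xi'+\xi'\otimes\xi}\big]_{D,1}.
\]
The last term in the bracket is linear in $\xi$.

\emph{The case $p\geq4$.} Let $P=P_0+\ip{a-a',\bar\xi^{\otimes p}}$. On the support of the cutoff in $[P]_{D,1}$, we have $\|\nabla_\xi^2P\|\leq CD^{p-2}\|s-s'\|$. Choose $\Gamma$ so that $CD^{p-2}t\leq\frac\mu2+2\Gamma t^2$ for all $t$. Take
\[
g=\delta[P]_{D,1}+\delta\big[\Gamma\|s-s'\|^2(\|\xi\|^2-\|\xi'\|^2)\big]_{D',1}.
\]
Here $D'\geq10D$ is so large that $\Gamma\leq(D')^{p-3}$, which is possible because $p\geq4$. The quartic then meets the hypothesis of Lemma \ref{lem:local}. Its cutoff equals $1$ on the support of the first cutoff, and its gradient vanishes when $z=z'$.

\emph{The case $p=3$ and $\sigma>\frac9{20}$.} Take $a$ real and $g=\delta[P_0+P_1]_{D,1}+[q]_{D,\delta}$, where
\[
60q=a^2Q(\xi,\xi')-a'^2Q(\xi',\xi)-3(a^4-a'^4),\qquad Q(\xi,\xi')=7\|\xi\|^2+24\ip{\xi,\xi'}.
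\]
We have $\nabla_\xi^2q=\frac7{30}a^2I\succeq0$. The form $Q$ has eigenvalues $16$ and $-9$. So on the unit sphere, with $t=a^2+a'^2$,
\[
60q=a^2\big(Q(\xi,\xi')-3t\big)+a'^2\big(3t-Q(\xi',\xi)\big)\leq t\max\{16-19t,\ 9-6t\}\leq\tfrac{27}8 .
\]
By antisymmetry the same bound holds for $-60q$. The norm of a symmetric multilinear form on a Euclidean space is attained with all arguments equal \cite{banach}. Hence
\[
\|\nabla^4(2q)\|\leq\frac{48}{60}\cdot\frac{27}8=3!\cdot\frac9{20}.
\]

\emph{Smoothness and convexity.} Put $\sigma'=\min\{\sigma,\frac12\}$. By Lemma \ref{lem:local}, the objective has smoothness constant at most $C\delta$ in the first two cases, and at most $3!\cdot\frac9{20}+C\delta$ in the third. For small $\delta$ this is at most $p!\,\sigma'$, as $M=1$ requires.

By the same lemma, $\nabla_z^2g$ dominates a bounded family of matrices whose $\xi\xi$ blocks are at least $-\frac\mu2I$. By (S), $f$ is strictly convex in $z$. By antisymmetry it is strictly concave in $z'$.

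\emph{Reduction to the diagonal.} Let $\mathbf F$ be the operator of the objective. We first check that the half-step is unique when $\|Z\|\leq3D$. By \eqref{eq:apriori}, all solutions satisfy $\|h\|\leq6D$, so they lie where the localizations are inactive.

On this ball, the Jacobian of the Taylor model differs from $\nabla\mathbf F(Z+h)$ by a matrix of norm at most $C\delta\|h\|^{p-1}$. For $p=3$ there is one further difference, namely the Jacobian at $h$ of the operator of $2q$. Its symmetric part is at most $\frac7{15}\|h\|^2I$ on the $(\xi,\xi')$ block. The regularization contributes at least $\|h\|^{p-1}I$, which outweighs both differences on that block. By (S), applied to the $(\xi,\xi')$ block, the regularized model is strictly monotone on the ball. Its zero is therefore unique.

The operator $\mathbf F$ commutes with the exchange of $z$ and $z'$. So the run started at $(z_0,z_0)$, whose norm is at most $3D$, stays on the diagonal. There
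\[
\mathbf F(z,z)=2^{(p-1)/2}(F(z),F(z)),\qquad F(z)=\nabla_zf(z,z')\big|_{z'=z}.
\]
Since $\|(h,h)\|^{p-1}=2^{(p-1)/2}\|h\|^{p-1}$, each player follows \eqref{eq:alg} for $F$ with $M=1$. The operator $F$ is monotone, and its remainder is at most $\sigma'\|h\|^p$. Differentiating $g$ shows that $F$ agrees on $\Omega$ with Example \ref{ex:one} when $p\neq3$, and with Example \ref{ex:two} when $p=3$. Here $\zeta'=2\delta\zeta_1$ for $p\leq3$, and $\zeta'=0$ for $p\geq4$.

\emph{Monotone operators for $p=3$ and any $\sigma$.} Write Example \ref{ex:one}, with $\zeta'=0$, as $\mathcal Lz+\delta G(z)$, where $\mathcal L$ is its linear part. Multiply the $v$ component of $G$ by $\pi(\|s\|/H-1)$. Then $\|\nabla^lG\|\leq CD^{p-l}$ for $l\leq p$ and $\|z\|\leq40D$. Set
\[
F(z)=\mathcal Lz+\delta\,\pi\Big(\frac{\|z\|}{20D}-1\Big)G(z)+C_1\delta\,\nabla\Psi_{10D}(z).
\]
For large $C_1$, the Jacobian of the last term dominates that of the middle term when $\|z\|\geq20D$. For $\|z\|\leq20D$ the $\xi\xi$ block of $\nabla G$ vanishes, and (S) applies. So $F$ is strictly monotone, with smoothness constant $C\delta\leq p!\,\sigma'$. For small $\delta$ its regularized model is strictly monotone, so the run is again unique.

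\emph{Conclusion.} Lemma \ref{lem:traj} applies in every case. Since $K\geq cD^2$, we have $\|z_0-z^*\|^pK^{-p/2}\leq C$. Since $K\leq H^{3A}$, the operator norm at step $K+\frac12$ is at least $cK^{\epsilon_0p/(3A)}$. Any $\epsilon<\epsilon_0p/(3A)$ therefore works for all large $J$.
\end{proof}

\section{Conclusion}

Among the orders $p\geq2$, only $p=3$ admits parameters for which the last iterate of \hoeg{} has rate $O(K^{-p/2})$ on all convex-concave problems. The continuous-time model does not detect this, because it omits the Taylor remainder.

We have not determined the exact last-iterate exponent in the remaining cases, nor the value of $\sigma$ between $\sigma_0$ and $\frac9{20}$ at which the third-order guarantee is lost. Our hard instances depend on $K$, and their first-order Lipschitz constants grow with $K$, as Assumption \ref{as:smooth} permits. The effect of also bounding the lower-order derivatives remains open.

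\appendix
\section{Supporting Lemmas}

The first lemma is a standard inequality of Landau--Kolmogorov type.

\begin{lemma}\label{lem:interp}
Let $\phi:[0,1]\to\R^d$ satisfy $\|\phi\|\leq\varepsilon\leq C_0$, and let $\phi^{(m-1)}$ be $C_0$-Lipschitz. Then $\|\phi^{(l)}\|\leq C\varepsilon^{1-l/m}$ for $l<m$, where $C$ depends only on $m$ and $C_0$.
\end{lemma}

\begin{proof}
We may assume that $\phi$ is scalar, $C_0=1$ and $\varepsilon>0$. Each $t$ lies in a subinterval of length $\varepsilon^{1/m}$. On it, the Taylor polynomial of degree $m-1$ at $t$ is bounded by $2\varepsilon$. Rescale the subinterval to unit length, and use the equivalence of norms on polynomials of degree less than $m$.
\end{proof}

\begin{lemma}\label{lem:kappa}
We have $\kappa(\frac12,\frac12)\leq\frac43$.
\end{lemma}

\begin{proof}
Let $y=\|x_k\|^2$ and $t=\ip{x_k,\hat h_k}$, so that $t\geq\frac38+\frac y2$. By the Cauchy--Schwarz inequality,
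\[
\kappa_k^2\leq\frac{y(1-t/2+y/12)}{(t-y/4)^2}\leq\frac{y(13/16-y/6)}{(3/8+y/4)^2}.
\]
The last fraction is at most $\frac{16}9$ exactly when $\frac14-\frac{23}{48}y+\frac5{18}y^2\geq0$. This holds because the discriminant is negative.
\end{proof}

In the last lemma, derivatives of order $p+1$ are understood almost everywhere.

\begin{lemma}[Localization]\label{lem:local}
For $D>0$ and $0<\varepsilon\leq1$, let
\[
\Sigma=D^{p+1}+\Psi_{20D}(z)+\Psi_{20D}(z'),\qquad X=\pi\big(\varepsilon\log(\Sigma/D^{p+1})\big).
\]
The cutoff $X$ has compact support, which lies in $\{\|z\|,\|z'\|\leq22D\}$ when $\varepsilon=1$. Let $P$ be antisymmetric with a locally Lipschitz $p$th derivative. Suppose that $\|\nabla^lP\|\leq C_0(D+\|Z\|)^{p+1-l}$ on the support of $X$, for $0\leq l\leq p+1$. Then there are $C_1$ and $C$, depending only on $p$ and $C_0$, such that
\[
[P]_{D,\varepsilon}:=XP+C_1\varepsilon\big(\Psi_{10D}(z)-\Psi_{10D}(z')\big)
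\]
is antisymmetric, equals $P$ when $\|z\|,\|z'\|\leq10D$, and satisfies
\[
\nabla_z^2[P]_{D,\varepsilon}\succeq X\nabla_z^2P,\qquad \|\nabla^{p+1}[P]_{D,\varepsilon}\|\leq X\|\nabla^{p+1}P\|+C\varepsilon .
\]
\end{lemma}

\begin{proof}
Only the two inequalities need proof. Let $t=D+\|Z\|$. Then $\Sigma\asymp t^{p+1}$ and $\|\nabla^l\Sigma\|\leq Ct^{p+1-l}$. Hence $\|\nabla^lX\|\leq C\varepsilon t^{-l}$ for $1\leq l\leq p+1$, and the product rule gives the second inequality.

The derivatives of $X$ in $z$ vanish for $\|z\|\leq20D$. Elsewhere they satisfy
\[
\|\nabla_zX\|\leq C\varepsilon\|z\|^pt^{-p-1},\qquad \|\nabla_z^2X\|\leq C\varepsilon\|z\|^{p-1}t^{-p-1}.
\]
So $\nabla_z^2(XP)-X\nabla_z^2P$ vanishes for $\|z\|\leq20D$, and otherwise has norm at most $C\varepsilon\|z\|^{p-1}$. For large $C_1$ it is dominated by $C_1\varepsilon\nabla^2\Psi_{10D}(z)$. This gives the first inequality.
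\end{proof}

\end{document}
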